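# Storage Bounds for the Max-Plus Fundamental Solution of the Time-Varying Differential Riccati Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deshpande showed that the max-plus kernel of a time-varying $n\times n$ differential Riccati equation (DRE), between any two times, is a function of $n(2n+1)$ real numbers attached to each of those times. This work determines how much of that property survives in finite precision. We consider bounded coefficients, a uniformly positive definite control matrix and a nonpositive running payoff on $[0,T]$. The kernel between integer times must be recovered, with absolute error $2^{-b}$, from data stored at those two times alone. Assume that $b\ge 20\log_2(nT)$ and that $N=T/b$ exceeds an absolute constant.

In the worst case, the least number of $b$-bit words per time is $\Theta(\log N/\log\log N)$ for $n=1$. For $n\ge2$ it lies between constant multiples of $n^2\log N$ and $n^4\log N$. If the data at each time may depend only on later coefficients, as in Deshpande's formula, it is $\Theta(n^2N)$. Consequently, every exact formula with a fixed number of real parameters in $[-1,1]$ per time has a Lipschitz constant at least exponential in $T$.

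## 1 Introduction

A fundamental solution of the differential Riccati equation (DRE) lets one computation serve many boundary conditions and many time intervals.

Davison and Maki [DM] used the Hamiltonian transition matrix for this purpose. Kenney and Leipnik [KL] compared their method, and a restarted version of it, with other integration schemes. Partitioned formulas are due to Lainiotis [La], and superposition laws to Sorine and Winternitz [SW]. The max-plus kernel of Fleming and McEneaney [FM] led to the Riccati solutions of McEneaney [Mc], Deshpande [De], and Dower and Zhang [DZ].

The result of [De] is particularly economical. A single backward integration produces a triple $(P_t,S_t,Q_t)$, and the kernel on any interval is a rational function of the triples at its two ends. Nothing from the interior of the interval is consulted. However, $S_t$ and $Q_t$ can grow or decay exponentially, and the formula inverts a difference of two values of $Q$.

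This paper asks whether better endpoint data can remove that defect. For a class of problems with bounded coefficients, we show that no formula of fixed size can do so. We also find the optimal size, up to a constant factor, in each fixed dimension. The scalar and matrix equations have different answers, and both are exponentially smaller than the best that a single backward pass allows.

The earlier numerical work known to us addresses different questions. Mehrmann and Poloni [MP] give bounded representations of a single Lagrangian subspace. The methods of [SG] and [DR] compose data from the interior of the interval. The instability of one particular endpoint representation, that of semiseparable matrices by generators, is discussed in [VVM]. We know of no earlier bound covering all endpoint representations of the Riccati kernel.

The closest results concern labeling schemes for trees. The counting behind our lower bounds is due to Gavoille, Peleg, Pérennes and Raz [GPPR], Peleg [Pe], and Fraigniaud and Gavoille [FG]; see [FGNW] for sharp bounds on tree distances. Our contribution to the lower bounds is to realize these tree problems inside the DRE, with bounded coefficients and at absolute accuracy. The matrix upper bound uses the standard dyadic splitting of range queries [AS]. Its new ingredient is a way to join the two halves of an interval that remains accurate when the usual composition of kernels is exponentially ill-conditioned.

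## 2 Optimal control problem

A prime denotes the transpose, $\mathrm{Id}$ is the identity, norms are spectral norms, and logarithms have base 2. Consider the $n\times n$ DRE

$$-\dot p=A(t)'p+pA(t)+C(t)+p\,\Sigma(t)\,p,\qquad 0\le t\le T. \tag{1}$$

Here $\Sigma=\sigma\sigma'$. The associated dynamics are $\dot\xi=A\xi+\sigma u$, and the running payoff is $\frac12\xi'C\xi-\frac12|u|^2$. We assume that the coefficients are piecewise continuous and satisfy

$$\|A\|\le1,\qquad -\mathrm{Id}\preceq C\preceq0,\qquad \tfrac12\mathrm{Id}\preceq\Sigma\preceq2\,\mathrm{Id}. \tag{2}$$

For $s<t$, the *max-plus kernel* $I_s^t(x,y)$ is the largest payoff of a trajectory with $\xi_s=x$ and $\xi_t=y$.

Let $P_t$ solve (1) with $P_T=0$. The payoff is nonpositive, and the feedback $u=-\sigma'\Sigma^{-1}(A+\mathrm{Id})\xi$ earns at least $-\frac94|x|^2$ from the state $x$. Hence $P_t$ exists on $[0,T]$ and $-\frac92\mathrm{Id}\preceq P_t\preceq0$. Define

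$$-\dot S_t=(A+\Sigma P_t)'S_t,\quad S_T=\mathrm{Id},\qquad Q_t=\int_t^TS_\tau'\Sigma(\tau) S_\tau\,d\tau,\qquad G(s,t)=Q_s-Q_t .$$

We use the following known result.

**Theorem 2.1** ([De], Sections 3 and 4). *For $s<t$, the matrix $G=G(s,t)$ is positive definite, and $I_s^t(x,y)=\frac12x'I_{11}x+x'I_{12}y+\frac12y'I_{22}y$ with*

$$I_{11}=P_s-S_sG^{-1}S_s',\qquad I_{12}=S_sG^{-1}S_t',\qquad I_{22}=-P_t-S_tG^{-1}S_t'. \tag{3}$$

*Every symmetric solution $p$ of (1) on $[s,t]$ satisfies*

$$p(s)=I_{11}-I_{12}\,(p(t)+I_{22})^{-1}I_{12}'. \tag{4}$$

Since $\|A+\Sigma P\|\le10$, we have $\|S_sS_t^{-1}\|\le e^{10|s-t|}$. Therefore, with the absolute constant $\kappa=2e^{20}$,

$$\|P_t\|\le\kappa,\qquad S_t'S_t\preceq\kappa\,G(t,t+1),\qquad S_t'S_t\preceq\kappa\,G(t-1,t), \tag{5}$$

whenever the times involved lie in $[0,T]$. In particular, the blocks (3) are uniformly bounded for $t-s\ge1$. We therefore measure errors in absolute terms.

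## 3 Snapshots of the max-plus fundamental solution

Throughout, $n,T,b$ are positive integers satisfying

$$b\ge20\log(nT),\qquad N:=T/b\ge N_0, \tag{6}$$

where $N_0$ is a sufficiently large absolute constant. A *word* is $b$ bits. Implied constants are absolute unless stated otherwise.

**Definition 3.1.** A *snapshot scheme of size $w$* assigns to each problem satisfying (2) strings $z_0,\dots,z_T$ of $wb$ bits each. A decoding rule, common to all problems, must return the blocks (3) with error at most $2^{-b}$ from $(s,t,z_s,z_t)$, for all integers $0\le s<t\le T$. The scheme is *backward* if $z_t$ depends only on the coefficients on $[t,T]$.

No number format is prescribed, and computation is not charged.

**Theorem 3.2.** *Assume (2) and (6).*

1. *For $n=1$, the least size of a snapshot scheme is $\Theta(\log N/\log\log N)$.*
2. *For $n\ge2$, the least size is $\Omega(n^2\log N)$ and $O(n^4\log N)$.*
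3. *For every $n$, the least size of a backward scheme is $\Theta(n^2N)$. This order is attained by rounding $(P_t,S_t,Q_t)$.*

*Proof.* Section 4 proves the lower bounds and part 3. Section 5 proves the remaining upper bounds. ∎

The theorem also limits formulas in real parameters.

**Corollary 3.3.** *Suppose that each problem satisfying (2) is assigned vectors $\zeta_0,\dots,\zeta_T\in[-1,1]^d$. Suppose that, for all integers $s<t$, the blocks (3) are functions of $(\zeta_s,\zeta_t)$ with Lipschitz constant at most $\Lambda\ge1$ in the maximum norm.*

1. *For fixed $n,d$ there is $c>0$ such that $\Lambda\ge2^{cT}$ for all large $T$.*
2. *For fixed $n$, if $\Lambda$ is bounded by a polynomial in $T$, then $d=\Omega(\log T)$ when $n\ge2$, and $d=\Omega(\log T/\log\log T)$ when $n=1$. These constants may depend on the polynomial.*

*Proof.* Divide the cube into cells of side at most $2^{-b}/\Lambda$, and store the cell containing $\zeta_t$. Decode by returning the kernel of any problem consistent with the two cells. This is a scheme of size at most $d(b+\log\Lambda+2)/b$.

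For part 1, choose $N_1\ge N_0$ so that the lower bounds of Theorem 3.2 are at least $4d$ for $N\ge N_1$. With $b=\lfloor T/N_1\rfloor$ and $T$ large, we obtain $\log\Lambda\ge3b-2$. For part 2, take $b=\lceil20\log(nT)\rceil$. ∎

## 4 Lower bounds

We need two counting lemmas. The first is a form of the bound in [GPPR] and [Pe], and the second is a form of the bound in [FG]. Both are proved in the appendix for a decoder that also knows the positions of the queried nodes.

**Lemma 4.1.** *Place symbols from an alphabet of size $K$ on the internal nodes of a complete binary tree of height $h$. Suppose that, for every placement, the leaves receive $\ell$-bit labels such that the labels of any two distinct leaves determine the symbol at their nearest common ancestor. Then $\ell\ge\frac h2\log K$.*

**Lemma 4.2.** *Place such symbols on the non-root nodes of a complete $h^2$-ary tree of height $h$. Suppose that, for every placement, all nodes receive $\ell$-bit labels such that the labels of an internal node $u$ and a leaf $v$ below it determine the symbol at the child of $u$ leading to $v$. Then $\ell\ge\frac h2\log K$.*

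Our symbols are matrices. For $m\le n$, let $\mathcal X_m$ consist of the $m\times m$ matrices $\frac18\mathrm{Id}+\Delta$, where $\Delta$ is symmetric with entries in $2^{-b/2}\mathbb Z\cap[-\frac1{8m},\frac1{8m}]$. By (6), each entry has at least $2^{b/4}$ possible values. For distinct $X,\tilde X\in\mathcal X_m$,

$$0\preceq X\preceq\tfrac14\mathrm{Id},\qquad \|X-\tilde X\|\ge2^{-b/2},\qquad \log|\mathcal X_m|\ge m^2b/8. \tag{7}$$

All our examples have $C=0$, so $P\equiv0$ and $\dot S=-A'S$. We may rescale $S$ on the right by a constant invertible matrix, since this leaves (3) unchanged.

Let $p$ solve (1) with $p(t)=-\mathrm{Id}$. Then

$$-p(s)^{-1}=(S_s')^{-1}\big(G(s,t)+S_t'S_t\big)S_s^{-1}. \tag{8}$$

Indeed, as functions of $s$, both sides solve $\dot W=AW+WA'-\Sigma$ with $W(t)=\mathrm{Id}$.

Say that two problems *collide at $(s,t)$* if they have the same snapshot at $s$ and the same snapshot at $t$. Their kernel blocks then differ by at most $2^{1-b}$. These blocks are bounded and $\mathrm{Id}-I_{22}\succeq\mathrm{Id}$. By (4), their values of $p(s)$ differ by $O(2^{-b})$.

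### 4.1 The matrix equation

Let $n\ge2$ and $m=\lfloor n/2\rfloor$. If $n$ is odd, decouple the last coordinate, with $A=0$ and $\Sigma=1$ on it, and ignore it.

Take a complete binary tree of height $h=\lfloor\log(N/5)\rfloor$, with a symbol $X_u\in\mathcal X_m$ at each internal node $u$. Place its leaves in order on the time axis, starting at $0$. The gap between two consecutive leaves belongs to their nearest common ancestor $u$. Each internal node owns exactly one gap.

If $u$ has height $r$, give its gap length $2rb+1$. On this gap, let a function $\varphi$ rise with slope 1 from $0$ to $rb$, stay there for one time unit, and fall with slope $-1$ to $0$. Put $Z=X_u^{1/2}$ on the plateau and $Z=0$ on the slopes. The total length is

$$\sum_{r=1}^h2^{h-r}(2rb+1)\le5b\,2^h\le T.$$

Put $\varphi=0$ and $Z=0$ afterwards. The coefficients

$$A=\begin{bmatrix}0&0\\0&-\dot\varphi\,\mathrm{Id}\end{bmatrix},\qquad C=0,\qquad \Sigma=\begin{bmatrix}\mathrm{Id}&Z\\Z&\mathrm{Id}\end{bmatrix}$$

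satisfy (2), and $S=\operatorname{diag}(\mathrm{Id},e^\varphi\mathrm{Id})$.

Let $s<t$ be leaves whose nearest common ancestor $u$ has height $r$. Equation (8) reads

$$-p(s)^{-1}=\begin{bmatrix}(t-s+1)\mathrm{Id}&Y\\Y&g\,\mathrm{Id}\end{bmatrix},\qquad Y=\int_s^te^\varphi Z\,d\tau,\qquad g=1+\int_s^te^{2\varphi}d\tau.$$

The number $g$ does not depend on the symbols, and $g\le(T+1)e^{2rb}$. The upper left block of $-p(s)$ is $J^{-1}$, where

$$J=(t-s+1)\mathrm{Id}-Y^2/g,\qquad 0\prec J\preceq(T+1)\mathrm{Id}.$$

Suppose that two placements collide at $(s,t)$. Their matrices $J$ differ by $O(T^22^{-b})$, so their matrices $e^{-2rb}Y^2$ differ by $O(T^32^{-b})$.

On every plateau in $[s,t]$ other than that of $u$, we have $\varphi\le(r-1)b$. Hence

$$e^{-rb}Y=X_u^{1/2}+O(Te^{-b}),\qquad e^{-2rb}Y^2=X_u+O(Te^{-b}).$$

The two symbols at $u$ therefore differ by $O(T^32^{-b})$, which is less than $2^{-b/2}$ by (6). By (7), they are equal. Lemma 4.1 now gives $wb\ge hm^2b/16$, that is, $w=\Omega(n^2\log N)$. ∎

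### 4.2 The scalar equation

Let $h$ be the largest integer with $8h^{2h}\le N$, so that $h=\Theta(\log N/\log\log N)$. Take the tree of Lemma 4.2, with symbols $x_c\in\mathcal X_1$.

We associate a time block with each node. The block of a leaf is a single instant, at which $\varphi=0$. The block of a node of height $r\ge1$ begins and ends with $\varphi=rb$. For each child $c$ in turn, it contains:

1. a unit interval with $\varphi=rb$ and $\Sigma=1+x_c$;
2. a descent of $\varphi$ to $(r-1)b$ with slope $-1$;
3. the block of $c$;
4. an ascent of $\varphi$ to $rb$ with slope 1;
5. a unit interval with $\varphi=rb$ and $\Sigma=1-x_c$.

Put $\Sigma=1$ on the slopes. The block of the root starts at $0$ and has length at most $(2b+2)\,2h^{2h}\le T$. After it, keep $\varphi$ constant and $\Sigma=1$. With $A=-\dot\varphi$ and $C=0$, condition (2) holds and we may take $S=e^\varphi$.

Let $s$ be the start of the block of an internal node $u$ of height $r$. Let $t$ be the instant of a leaf reached through the child $c$ of $u$. By (8),

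$$-1/p(s)=e^{-2rb}\Big(1+\int_s^te^{2\varphi}\Sigma\,d\tau\Big)\le2T+1.$$

For a node off the path from $c$ to the leaf, the interval $[s,t]$ contains both of its unit intervals or neither. Its symbol thus makes no contribution. The node $j$ levels below $c$ on the path contributes its symbol times $e^{-2jb}$. Therefore

$$-1/p(s)=\beta+x_c+O(e^{-2b}),$$

where $\beta$ does not depend on the symbols.

If two placements collide at $(s,t)$, their values of $x_c$ differ by $O(T^22^{-b})$ and hence coincide. Lemma 4.2 gives $w\ge h/16$. ∎

**Remark 4.3.** Both arguments use only $p(s)$. These two lower bounds therefore hold even if the scheme need only solve the DRE from the single terminal value $p(t)=-\mathrm{Id}$.

### 4.3 Backward schemes

Take $A=-\mathrm{Id}$, $C=0$ and $S_t=e^t\mathrm{Id}$. For $1\le r\le\lfloor N\rfloor$, let $\Sigma=\mathrm{Id}+X_r$ on $[(r-1)b,rb)$, where $X_r\in\mathcal X_n$. Let $\Sigma=\mathrm{Id}$ afterwards.

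Suppose that two different sequences $(X_r)$ have the same snapshot at $0$, and let $r$ be the last index at which they differ. The scheme is backward, so they collide at $(0,rb)$. On that interval,

$$-I_{22}^{-1}=\int_0^{rb}e^{2(\tau-rb)}\Sigma\,d\tau=\tfrac12(\mathrm{Id}+X_r)+O(e^{-2b}).$$

This matrix has norm at most 1, so the two values of $X_r$ differ by $O(2^{-b})$. That contradicts (7). Hence $z_0$ determines the whole sequence, and $w\ge\lfloor N\rfloor n^2/8$.

Conversely, $(P_t,S_t,Q_t)$ depends only on the coefficients on $[t,T]$. Under (2), these matrices and $G(s,t)^{-1}$, for integers $s<t$, have norm at most $2^{O(T)}$. Thus $O(T)$ bits per entry suffice in (3), which amounts to $O(n^2N)$ words. ∎

## 5 Computing the kernel from short snapshots

A natural plan is to store kernels to a few intermediate times $h$, and then compose $I_s^h$ with $I_h^t$. By (3), this composition inverts the matrix

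$$S_h\big(G(s,h)^{-1}+G(h,t)^{-1}\big)S_h'.$$

That matrix can be exponentially small in $T$. For example, take $n=1$ and $S=e^\varphi$, where $\varphi$ has a deep valley at $h$. We shall instead join the Gramians $G(s,h)$ and $G(h,t)$ by a method that needs no bound on their condition numbers.

We use the following conventions for precision.

- A matrix is *moderate* if its norm is at most $2^{O(b)}$.
- A family of matrices indexed by pairs $(i,j)$ is *recoverable in $O(w)$ words* if, for every fixed $q$, the indices can be given labels of $O(w)$ words from which a fixed rule computes each matrix with error at most $2^{-qb}$. The rule sees only $i$, $j$ and their two labels. The implied constant may depend on $q$.

By (6), a time index fits in one word, and a moderate $n\times n$ matrix can be stored to this accuracy in $O(n^2)$ words. Sums and products of a bounded number of moderate recoverable matrices are recoverable. So is the inverse of such a matrix, provided that the inverse is moderate.

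### 5.1 Products of contractions

A contraction is a matrix of norm at most 1. The induction on rank below is in the spirit of Simon's factorization forests [Si].

**Lemma 5.1.** *Let $M_1,\dots,M_L$ be $k\times k$ contractions, with $k\le n$ and $L\le T$. The products $M(i,j)=M_{i+1}\cdots M_j$, for $0\le i\le j\le L$, are recoverable in $O(n^3)$ words.*

*Proof.* Put $\delta=2^{-(q+1)b}$. We construct a left and a right label for each index by induction on $k$. The case $k=0$ is empty.

Let $a_0=0$. As long as one exists, let $a_{r+1}$ be the first $j>a_r$ for which $M(a_r,j)$ has a singular value below $\delta$. These points cut the indices into blocks, with block $r$ beginning at $a_r$. For $i$ in block $r$, put $F_i=M(a_r,i)$. Then $\|F_i^{-1}\|\le1/\delta$.

Dropping the least singular value shows that $M(a_r,a_{r+1})$ is within $\delta$ of a product $V_r\tilde V_r$ of contractions of sizes $k\times(k-1)$ and $(k-1)\times k$. Apply the induction hypothesis to the $(k-1)\times(k-1)$ contractions $\tilde M_r=\tilde V_{r-1}V_r$.

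For $i$ in block $r$ and $j\ge i$ in block $\bar r$, use

$$M(i,j)\approx\begin{cases}F_i^{-1}F_j,&\bar r=r,\\ M(i,a_{r+1})\,F_j,&\bar r=r+1,\\ M(i,a_{r+1})\,V_{r+1}\,\tilde M(r+1,\bar r-1)\,\tilde V_{\bar r-1}\,F_j,&\bar r\ge r+2.\end{cases}$$

The first two expressions are exact. The third has error at most $L\delta$, because it replaces at most $L$ contractions by contractions within $\delta$ of them.

The left label of $i$ contains $r$, $F_i^{-1}$, $M(i,a_{r+1})$, $V_{r+1}$, and the left label of $r+1$ for $\tilde M$. The right label of $j$ contains $\bar r$, $F_j$, $\tilde V_{\bar r-1}$, and the right label of $\bar r-1$ for $\tilde M$. Undefined items are omitted.

Store every matrix with error at most $\delta^2$. Shrink each contraction slightly before rounding, so that its stored copy is also a contraction. Each level of the induction then adds $O(n^2)$ words and at most $(L+4)\delta$ to the error. The total error is at most $n(T+4)\delta\le2^{-qb}$. ∎

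### 5.2 Two monotone chains

Let $X_1\preceq X_2\preceq\cdots$ and $Y_1\preceq Y_2\preceq\cdots$ be chains of positive definite $n\times n$ matrices, each of length at most $T$. No bounds on these matrices are assumed. Put $U_i=X_i^{1/2}$ and $W_j=Y_j^{1/2}$, and define

$$\Pi(i,j)=\begin{bmatrix}U_i\\W_j\end{bmatrix}(X_i+Y_j)^{-1}\begin{bmatrix}U_i&W_j\end{bmatrix},\qquad R(i,j)=U_iW_j^{-1}.$$

Thus $\Pi(i,j)$ is the orthogonal projection onto the null space of $[\,\mathrm{Id},\,-R(i,j)\,]$. We call $i$ a row and $j$ a column.

Write $\mu_1\ge\dots\ge\mu_n$ for singular values, with $\mu_0=\infty$ and $\mu_{n+1}=0$. Each $\mu_k(R(i,j))$ is nondecreasing in $i$ and nonincreasing in $j$. Let $\gamma=1/(4n+4)$.

We first treat pairs that are separated from a reference pair by a small gap in the singular values.

**Lemma 5.2.** *Let $0\le k\le n$, and suppose that $\mu_{k+1}(R(i_0,j_0))\le\theta\le2$. Then $\Pi(i,j)$ is recoverable in $O(n^3)$ words on the set of pairs satisfying*

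$$i\le i_0,\qquad j\ge j_0,\qquad \mu_k(R(i,j))\ge\theta+\gamma. \tag{9}$$

*Proof.* The singular value decomposition gives $R(i_0,j_0)=EDF'+B$. Here $E$ and $F$ have $k$ orthonormal columns, $D$ is an invertible $k\times k$ matrix, and $\|B\|\le\theta$. When $k=0$, the first term is absent.

For $i\le i_0$ and $j\ge j_0$, the matrices $M_i=U_iU_{i_0}^{-1}$ and $L_j=W_{j_0}W_j^{-1}$ are invertible contractions, and $R(i,j)=M_iR(i_0,j_0)L_j$. Take polar decompositions

$$M_iE=E_i\alpha_i,\qquad L_j'F=F_j\beta_j,$$

with orthonormal columns in $E_i,F_j$ and with $\alpha_i,\beta_j\succ0$. Then

$$R(i,j)=E_iH_{ij}F_j'+B_{ij},\qquad H_{ij}=\alpha_iD\beta_j,\qquad B_{ij}=M_iBL_j.$$

Since $\|B_{ij}\|\le\theta$, condition (9) gives $\|H_{ij}^{-1}\|\le1/\gamma$.

We first recover $H_{ij}^{-1}$. For each column $j$ occurring in (9), let $i(j)$ be the least row occurring with it. Then

$$H_{ij}^{-1}=H_{i(j),j}^{-1}\;\alpha_{i(j)}\alpha_i^{-1}.$$

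The matrix $\alpha_i^2=E'U_{i_0}^{-1}X_iU_{i_0}^{-1}E$ is nondecreasing in $i$. Each $\alpha_{i-1}\alpha_i^{-1}$ is therefore a contraction, and Lemma 5.1 applies to their products $\alpha_{i(j)}\alpha_i^{-1}$.

Row $i$ stores $E_i$, $M_iB$, and its label from Lemma 5.1. Column $j$ stores $F_j$, $L_j$, $H_{i(j),j}^{-1}$, the index $i(j)$, and the label of $i(j)$ from Lemma 5.1. All the listed matrices are moderate.

It follows that the moderate matrices

$$\Gamma=\mathrm{Id}-E_iE_i'+E_iH_{ij}^{-1}E_i',\qquad \mathcal K=\big[\,\Gamma,\ -E_iF_j'-\Gamma B_{ij}\,\big]$$

are recoverable. The matrix $\Gamma$ is invertible and $\mathcal K=\Gamma\,[\,\mathrm{Id},\,-R(i,j)\,]$. Hence

$$\Pi(i,j)=\mathrm{Id}-\mathcal K'(\mathcal K\mathcal K')^{-1}\mathcal K.$$

It remains to bound the inverse. For $v\in\mathbb R^n$, write $\mathcal K'v=(v_1,v_2)$, so that

$$v_1=\Gamma'v,\qquad v_2=-F_jE_i'v-B_{ij}'v_1.$$

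The first equation gives $|(\mathrm{Id}-E_iE_i')v|\le|v_1|$. The second gives $|E_i'v|\le|v_2|+2|v_1|$. Thus $|v|\le4|\mathcal K'v|$, and $\|(\mathcal K\mathcal K')^{-1}\|\le16$. ∎

**Theorem 5.3.** *The whole family $\Pi(i,j)$ is recoverable in $O(n^4)$ words.*

*Proof.* Put $\theta_k=2-k/(n+1)$. For $0\le k\le n$, define

$$\mathcal R_k=\{(i,j):\ \mu_k(R(i,j))\ge\theta_k,\ \ \mu_{k+1}(R(i,j))\le\theta_{k+1}\}.$$

These regions cover all pairs: take the largest $k$ with $\mu_k\ge\theta_k$. It suffices to spend $O(n^3)$ words on each region.

Fix $k$ and discard the rows that miss $\mathcal R_k$. By monotonicity, row $i$ meets the region in an interval $\lambda(i)\le j\le\rho(i)$, where $\lambda$ and $\rho$ are nondecreasing.

Group the rows greedily. Let $i^-$ be the first ungrouped row, and put $j^*=\rho(i^-)$. The next group consists of all ungrouped rows with $\lambda(i)\le j^*$. Let $i^+$ be its last row. Every row $i$ of this group satisfies $(i,j^*)\in\mathcal R_k$.

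The values $j_1^*,j_2^*,\dots$ of successive groups increase strictly. The intervals in group $a$ lie in $(j_{a-1}^*,j_{a+1}^*]$, where a missing endpoint is read as infinite. So each row belongs to one group, and each column meets at most two groups.

Within a group, a pair $(i,j)\in\mathcal R_k$ falls into one of two cases.

- If $j\ge j^*$, apply Lemma 5.2 with reference pair $(i^+,j^*)$ and $\theta=\theta_{k+1}$. Condition (9) holds because $\theta_k-\theta_{k+1}\ge\gamma$.
- If $j<j^*$, interchange the two chains. This replaces $R$ by $R^{-1}$ and permutes the blocks of $\Pi$. Apply Lemma 5.2 with reference pair $(j^*,i^-)$, index $n-k$, and $\theta=1/\theta_k$. Its hypotheses hold because $j\le j^*$, $i\ge i^-$, and
$$\mu_{n-k+1}\big(R(i^-,j^*)^{-1}\big)\le\frac1{\theta_k},\qquad \mu_{n-k}\big(R(i,j)^{-1}\big)\ge\frac1{\theta_{k+1}}\ge\frac1{\theta_k}+\gamma.$$

For each $k$, a row thus stores at most two labels from Lemma 5.2, and a column at most four. Tag each label with $k$, $j^*$ and the case. Each row also stores $\lambda(i)$ and $\rho(i)$ for every $k$, so that the decoder can select the labels it needs. ∎

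### 5.3 Algorithm

The following scheme proves the upper bound in part 2 of Theorem 3.2.

1. **Particular solution.** Every time $\tau$ stores $P_\tau$.

2. **Short intervals, $t-s\le b$.** For each nonnegative multiple $h$ of $b$ in $(\tau-2b,\tau]$, time $\tau$ stores the moderate matrices
$$\hat S_\tau=S_\tau S_h^{-1},\qquad \hat Q_\tau=(S_h')^{-1}(Q_\tau-Q_h)S_h^{-1}.$$
Both $s$ and $t$ hold the data for $h=b\lfloor s/b\rfloor$. Formula (3) is unchanged when $S,Q$ are replaced by $\hat S,\hat Q$. The inverse in it is moderate, since (5) gives $\hat Q_s-\hat Q_t\succeq\kappa^{-1}\hat S_s'\hat S_s$. This step costs $O(n^2)$ words.

3. **Dyadic chains.** For each integer $0\le r<\log N$ and each multiple $h\in(0,T)$ of $2^rb$, apply Theorem 5.3 to
$$X_i=G(h-i,h),\qquad Y_j=G(h,h+j),\qquad 1\le i,j\le2^rb,$$
retaining only times in $[0,T]$. Time $s=h-i$ stores the label of row $i$ and $\Theta_s=S_sX_i^{-1/2}$. Time $t=h+j$ stores the label of column $j$ and $\Theta_t=S_tY_j^{-1/2}$. By (5), these two matrices have norm at most $\sqrt\kappa$.

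4. **Long intervals, $t-s>b$.** Choose the largest $r$ for which the open interval $(s,t)$ contains a multiple $h$ of $2^rb$. There is only one such multiple, since one of any two consecutive ones is a multiple of $2^{r+1}b$. Hence $s$ and $t$ occur in the chains at $h$. Since $G=G(s,t)=X_i+Y_j$,
$$S_sG^{-1}S_s'=\Theta_s\Pi_{11}\Theta_s',\qquad S_sG^{-1}S_t'=\Theta_s\Pi_{12}\Theta_t',\qquad S_tG^{-1}S_t'=\Theta_t\Pi_{22}\Theta_t'.$$
Substitute these in (3).

For each $r$, a given time occurs at most once as a row and once as a column. The total size is $O(n^4\log N)$ words. ∎

### 5.4 The scalar equation

For $n=1$, a coarser hierarchy suffices. The balance between its degree and its depth is the one used for routing in trees [TZ]. Keep steps 1 and 2 above, and consider $t-s>b$.

We first recover $f(s,t)=S_s^2/G(s,t)$, which is at most $\kappa$. Put $\delta=2^{-qb}$ and $D=\lceil\sqrt{\log N}\rceil$. Time $s$ stores the right endpoint of the integer interval

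$$\mathcal J_s=\{t\in\{s,\dots,T\}:\ G(s,t)\le S_s^2/\delta\}.$$

If $t\notin\mathcal J_s$, then $f(s,t)<\delta$ and the decoder returns $0$.

Otherwise $|\mathcal J_s|>b$, and there is an integer $m\ge0$, depending only on $s$, with $bD^m\le|\mathcal J_s|<bD^{m+1}$. The interval $\mathcal J_s$ contains between 1 and $D$ multiples $h$ of $bD^m$. Time $s$ stores $G(s,h)/S_s^2$ for each of them. It also stores $S_s^2$ in floating point.

For every possible $m$, time $t$ stores $Q_h-Q_t$ in floating point, for the nearest multiple $h\in[0,T]$ of $bD^m$ on each side of $t$. Mantissas have $O(b)$ bits. Exponents have absolute value $O(T)$, so they take $O(1)$ words.

For the value of $m$ chosen by $s$, one of these nearest multiples lies in $\mathcal J_s$. With that $h$,

$$\frac1{f(s,t)}=\frac{G(s,h)}{S_s^2}+\frac{Q_h-Q_t}{S_s^2}.$$

Both terms have absolute value at most $1/\delta$, and their sum is at least $1/\kappa$. Thus $f$ is recoverable.

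The same construction with time reversed recovers $S_t^2/G(s,t)$. Since $S>0$, the remaining quantity $S_sS_t/G(s,t)$ is the square root of the product of these two bounded numbers. It is therefore recoverable as well. The size of the scheme is

$$O\Big(D+\frac{\log N}{\log D}\Big)=O\Big(\frac{\log N}{\log\log N}\Big).$$

This completes the proof of Theorem 3.2. ∎

## 6 Extensions

Theorem 5.3 uses no bounds on the coefficients. It therefore applies to stiff problems, and to singular $\Sigma$, as long as the local data are moderate.

**Corollary 6.1.** *Assume (6). In place of (2), suppose that $\Sigma\succeq0$, that the system is controllable on every subinterval, and that (1) has a symmetric solution $P$ on $[0,T]$ for which (5) holds at integer times with $\kappa=2^b$. Then snapshots of $O(n^4\log T)$ words suffice.*

*Proof.* Formula (3) holds under these hypotheses [De]. Store $P_s$ and the moderate kernel $I_s^{s+1}$ at time $s$. For $t-s>1$, use steps 3 and 4 of Section 5.3 with spacings $2^r$ in place of $2^rb$. ∎

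The examples of Sections 4.1 and 4.2 have large transients. This feature is necessary.

**Corollary 6.2.** *Assume (2) and (6). For problems with $\|S_sS_t^{-1}\|\le2^b$ for all real $s\le t$, snapshots of $O(n^3)$ words suffice, independently of $N$.*

*Proof.* Let $U_t=(\sum_{\tau=0}^tS_\tau'S_\tau)^{1/2}$. In the factorization

$$\Phi:=S_sS_t^{-1}=(S_sU_s^{-1})(U_sU_t^{-1})(U_tS_t^{-1}),$$

the outer factors are moderate. The middle factor is a product of the contractions $U_{\tau-1}U_\tau^{-1}$, so Lemma 5.1 recovers $\Phi$.

Store also $P_t$ and the moderate matrix $V_t=(S_t')^{-1}G(0,t)S_t^{-1}$. Then

$$V:=V_t-\Phi'V_s\Phi=(S_t')^{-1}G(s,t)S_t^{-1}\succeq\kappa^{-1}\mathrm{Id}.$$

The blocks (3) are $P_s-\Phi V^{-1}\Phi'$, $\Phi V^{-1}$ and $-P_t-V^{-1}$. ∎

## 7 Conclusion

Under (2) and (6), the rounded triple $(P_t,S_t,Q_t)$ is optimal, up to a constant factor, among backward snapshot schemes. Allowing a snapshot to depend on earlier coefficients reduces its size from order $N$ to order $\log N$ in each fixed dimension $n\ge2$, and to order $\log N/\log\log N$ for the scalar equation. These orders cannot be improved. The bounds concern reuse of one stored solution for all intervals, and they do not restrict methods that read data from the interior of each interval.

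The dependence on dimension is not settled: part 2 of Theorem 3.2 leaves a gap between $n^2$ and $n^4$.

## A Appendix

**Proof of Lemma 4.1.** We use the alphabet-squaring argument of [GPPR]. Let $g_v$ be the number of labels that the leaf $v$ receives over all placements. We prove by induction on $h$, for all $K$ at once, that the geometric mean $\operatorname{GM}_v g_v$ is at least $K^{h/2}$. The case $h=0$ is trivial.

Fix the root symbol $x$. A pair of placements on the two subtrees can be viewed as one placement on a tree of height $h-1$, over an alphabet of size $K^2$. Label a leaf $v$ of that tree by the pair of labels of its two copies $v^-$ and $v^+$. This labeling satisfies the hypothesis of the lemma. If it uses $g_v^x$ labels at $v$, induction gives $\operatorname{GM}_vg_v^x\ge K^{h-1}$.

The labels of $v^-$ and $v^+$ determine $x$, so $\sum_xg_v^x\le g_{v^-}g_{v^+}$. By Hölder's inequality,

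$$\operatorname{GM}_v\,(g_{v^-}g_{v^+})\ \ge\ \sum_x\operatorname{GM}_v\,g_v^x\ \ge\ K^h.$$

The left side is the square of the geometric mean over all leaves, which completes the induction. Since $g_v\le2^\ell$, the lemma follows. ∎

**Proof of Lemma 4.2.** Choose the symbols $x_c$ independently and uniformly. Let $z_u$ be the label of the node $u$, and let $\mathsf H$ denote Shannon entropy. We construct a deterministic path $u_0,\dots,u_h$ from the root to a leaf. Given $u_0,\dots,u_r$, put

$$\mathcal F_r=(z_{u_0},\dots,z_{u_r},x_{u_1},\dots,x_{u_r}).$$

For $r<h$, the symbols at the $h^2$ children $c$ of $u_r$ are independent of $x_{u_1},\dots,x_{u_r}$. The labels in $\mathcal F_r$ have at most $h\ell$ bits in total. Hence

$$\sum_c\mathsf H(x_c\mid\mathcal F_r)\ge h^2\log K-h\ell.$$

Choose a child $u_{r+1}$ with $\mathsf H(x_{u_{r+1}}\mid\mathcal F_r)\ge\log K-\ell/h$.

Let $z=z_{u_h}$. The pair $(z_{u_r},z)$ determines $x_{u_{r+1}}$, so

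$$\mathsf H(z\mid\mathcal F_r)=\mathsf H(x_{u_{r+1}}\mid\mathcal F_r)+\mathsf H(z\mid\mathcal F_r,x_{u_{r+1}})\ge\log K-\frac\ell h+\mathsf H(z\mid\mathcal F_{r+1}).$$

Summing over $0\le r<h$ gives $\ell\ge\mathsf H(z\mid\mathcal F_0)\ge h\log K-\ell$. ∎
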